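# Dataset Attribute Privacy for Gaussian and Binary Columns: Tight Square-Root Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dataset attribute privacy, introduced by Zhang, Ohrimenko and Cummings, lets a data owner publish a statistic while hiding the averages of sensitive columns. If each average must be hidden within an interval of length $d$, adding noise to the answer costs worst-case error of order at least $d/\epsilon$. We show that in two models the optimal worst-case error is of order $d/\sqrt\epsilon$, when accuracy is required on the datasets whose sensitive averages lie in their intervals. For Gaussian records with known covariance, $q$ linear queries can be released with pure privacy and maximum error $O(d\sqrt{\log(2q)/\epsilon})$. For binary sensitive columns with intervals inside $[1/4,3/4]$ and enough records, a bounded average can be released with error $O(d/\sqrt\epsilon)$ and pure privacy against every i.i.d. distribution. Neither error bound depends on the number of sensitive columns or on their correlations. For small $\epsilon$ and $\delta$ and large datasets, we prove matching worst-case lower bounds for all $(\epsilon,\delta)$-private mechanisms (with $d\le\sqrt\epsilon$ in the binary model). For a single Gaussian query, two correlated sensitive columns already force this error.

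## 1 Introduction

An organization that publishes a statistic may have several aggregate facts to conceal. A hospital may wish to report its readmission rate without disclosing what share of its patients are uninsured, elderly or diabetic. Outsiders know each share approximately, the groups overlap, and all of them affect the published rate.

Zhang, Ohrimenko and Cummings [ZOC22] formalized this goal as *dataset attribute privacy*. In their main instantiation the records are Gaussian, the query is an average, and each secret is the average of a sensitive column. Suppose that each secret ranges over an interval of $d$ standard deviations, and that $\rho$ is the largest correlation between the query and a sensitive column. On large datasets their mechanism adds Gaussian noise with standard deviation about
$$\frac{\rho d}{\epsilon}\sqrt{2\log(1.25/\delta)}.$$

We ask how far this can be improved. With one sensitive column and known covariance the question is easy, because one can subtract that column's contribution and add no noise. With several correlated columns the regression coefficients can be arbitrarily large, and subtraction destroys the answer. If the distribution is unknown, the coefficients are not even available.

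### 1.1 Our Contributions

Call a dataset *admissible* if every sensitive average lies in its interval. We keep the privacy definition of [ZOC22] and ask for accuracy on every admissible dataset. Let $n$ be the number of records and $k$ the number of sensitive columns. The bounds in this summary are for constant failure probability.

**Gaussian data.** Suppose the covariance is known and the mean is not. For one query, a Lasso correction followed by Laplace noise gives $(\epsilon,0)$-privacy with error $O(d/\sqrt\epsilon)$ (Theorem 1). For any linear workload and any norm, some $(\epsilon,0)$-private mechanism matches, up to constants, the error of estimating the population answers from $\epsilon/d^2$ records (Theorem 2). This gives maximum error $O(d\sqrt{\log(2q)/\epsilon})$ for $q$ queries. Both results hold for all $n$ and $k$. We do not claim that the second mechanism is efficient.

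**Arbitrary distributions.** Suppose the sensitive columns are binary and their intervals lie in $[1/4,3/4]$. We give a mechanism, based on convex programming, that releases a bounded average with error $O(d/\sqrt\epsilon)$. It is $(\epsilon,0)$-private under all i.i.d. distributions at once (Theorem 3). It needs $n\ge\tilde O(\log(2k)/(\epsilon d)^2)$ records when $d\log(1/d)=O(\epsilon)$. For larger $d$ this requirement is multiplied by $\exp(O(d\log(1/d)/\epsilon))$.

**Lower bounds.** For small $\epsilon$ and $\delta$ and large $n$, these rates are optimal in the worst case among all $(\epsilon,\delta)$-private mechanisms (Theorem 4; the binary case assumes $d\le\sqrt\epsilon$). For one Gaussian query with correlations at most $\rho$, the worst-case optimal error is
$$\Theta\big(d\cdot\min\{\rho/\epsilon,\ 1/\sqrt\epsilon\}\big),$$
and the lower bound needs only two sensitive columns. So the rate $\rho d/\epsilon$ is the right one precisely when $\rho=O(\sqrt\epsilon)$.

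Theorem 5 shows that two features of our approach are necessary. The $1/\epsilon$ rate returns if the mechanism sees only the true answer, or if it must also be accurate on inadmissible datasets.

**Where the square root comes from.** Measure the discrepancy between the data and an admissible candidate by squared Mahalanobis distance or by relative entropy. When secret $i$ changes, the discrepancy changes by a product of two terms: the size of the change, and the disagreement between data and candidate in column $i$ alone. Both terms are $O(d)$. The discrepancy therefore has sensitivity $O(d^2)$, however far away the candidate is in other directions.

We leave open whether the bound for $q$ queries holds under arbitrary distributions, and what the least sample size in Theorem 3 is.

### 1.2 Related work

Attribute privacy is an instance of Pufferfish privacy [KM14]. The mechanisms of [ZOC22] add data-independent noise to the answer, as does the Wasserstein mechanism [SWC17]. The closest follow-up, by Chen and Ohrimenko [CO23], treats vector queries and shapes the noise to the directions in which the secrets act. Other work improves the calibration of the noise [Din22, YDZ+26] or changes the divergence used to measure privacy [NG23, PBTB24]. Theorem 5 applies to any additive mechanism calibrated to $(\epsilon,\delta)$-attribute privacy in our models, so better calibration cannot reach our rates.

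Lin, Wang, Sekar and Fanti [LWSF23] prove lower bounds for a different objective, the probability of guessing a summary statistic. Their mechanism for a secret mean moves it to the midpoint of a cell, much like the one-column correction above.

Square-root rates are known for query release under pure differential privacy, where the bounded size of the database is exploited [Nik23, Fit26, Zou26]. The mechanism of [Zou26] also perturbs its input. For independent columns, Theorem 2 is essentially a result of that kind for databases in a cube. Its purpose here is to handle every covariance matrix with the same constants. A Gaussian truncated to a box gives pure differential privacy, with a calibration that grows with the Euclidean diameter of the box [CH22].

We use several established ideas: the exponential mechanism [MT07], private posterior sampling [DNZ+13, WFS15], the Lasso [Tib96] and packing arguments [HT10]. Reweighting a sample by minimum relative entropy is known as entropy balancing [Hai12]. The duality between box constraints and $\ell_1$ penalties in such programs appears in [DPS07].

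## 2 Preliminaries

Logarithms are natural, $e_i$ is the $i$th coordinate vector, and $P\varphi$ is the expectation of $\varphi$ under $P$. We use the following standard facts.

- **Anderson's inequality** [And55]. If $\xi$ is a centered Gaussian vector, $\xi'$ is independent of it, and $K$ is closed, convex and symmetric, then $\Pr[\xi+\xi'\in K]\le\Pr[\xi\in K]$.
- **Minimax theorem** [Fan53]. Let $L(Q,w)$ be convex in $Q$ on a convex set, and concave and continuous in $w$ on a compact convex set. Then $\inf_Q\max_wL=\max_w\inf_QL$.
- **Gibbs and Pinsker** [BLM13]. For bounded $\varphi$, $\inf_Q\{\mathrm{KL}(Q\|P)-Q\varphi\}=-\log Pe^\varphi$. If $0\le\varphi\le1$, then $\mathrm{KL}(Q\|P)\ge2(Q\varphi-P\varphi)^2$.
- **Bounded differences** [BLM13]. If $\Xi$ is a function of $n$ independent variables, each of which can change it by at most $c$, then $\log\mathbb Ee^{t\Xi}\le t\,\mathbb E\Xi+nt^2c^2/8$.

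## 3 Privacy and Accuracy Definitions

A dataset $X$ consists of $n$ i.i.d. records with $m$ attributes. Let $Z\in\mathbb R^m$ be its vector of column averages. The sensitive columns form a set $C\subseteq[m]$ of size $k$. Each $i\in C$ has a public closed interval $U^i$ with midpoint $c_i$ and length at most $d$.

**Definition 1** (Dataset attribute privacy for averages [ZOC22]). Let $\Theta$ be a class of distributions on datasets. A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-private* if
$$\Pr_\theta[\mathcal M(X)\in E\mid Z_i=a]\le e^\epsilon\Pr_\theta[\mathcal M(X)\in E\mid Z_i=b]+\delta$$
for all $\theta\in\Theta$, $i\in C$, $a,b\in U^i$ and events $E$.

For binary columns, $a$ and $b$ range over values of positive probability. For Gaussian columns we use the usual Gaussian conditional law at every value. By averaging, the guarantee extends to secrets that are subsets of $U^i$. Conditioning on $Z_i$ may put the other sensitive averages far outside their intervals, and privacy must hold in that case too.

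**Definition 2** (Accuracy). A dataset is *admissible* if $Z_i\in U^i$ for all $i\in C$. A mechanism is *$(\alpha,\beta)$-accurate* for a query $F$ if $\Pr[\|\mathcal M(X)-F(X)\|>\alpha]\le\beta$ for every admissible $X$. The norm is $\ell_\infty$ unless stated otherwise.

Admissibility reflects the setup of [ZOC22, Section 4.3], where $U^i$ is the set of possible values of the secret and the noise scales with its diameter.

**The Gaussian model.** A positive definite matrix $V$ is known, with columns scaled so that $V_{ii}=1$. The class is $\Theta=\{\mathcal N(\mu,V)^{\otimes n}:\mu\in\mathbb R^m\}$. A query $f^\top Z$ is *normalized* if $f^\top Vf\le1$. Its *correlation* is $\max_{i\in C}|f^\top Ve_i|$.

**The binary model.** Records lie in $\{0,1\}^k\times[0,1]$, so $m=k+1$ and $C=[k]$. Each $U^i$ is contained in $[1/4,3/4]$, the query is $F(X)=Z_m$, and $\Theta$ contains all i.i.d. distributions. Any $[0,1]$-valued function of a larger record can serve as the last column.

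## 4 Mechanisms for Gaussian Data

In the Gaussian model, changing secret $i$ translates $Z$ along $Ve_i$.

**Lemma 1.** *Let $\mathcal M(X)=\mathcal A(Z)$. Suppose that $\Pr[\mathcal A(z)\in E]\le e^\epsilon\Pr[\mathcal A(z+tVe_i)\in E]$ for all $z\in\mathbb R^m$, $i\in C$, $|t|\le d$ and events $E$. Then $\mathcal M$ is $(\epsilon,0)$-private.*

*Proof.* The Gaussian vector $R=Z-Z_iVe_i$ is uncorrelated with $Z_i$, and so independent of it. Given $Z_i=a$, the vector $Z$ has the law of $R+aVe_i$. Apply the hypothesis with $t=b-a$ and average over $R$. ∎

### 4.1 The Lasso Mechanism for one query

Algorithm 1 removes part of the contribution of the sensitive columns and covers the remainder with noise.

> **Algorithm 1: Lasso Mechanism.** Input: $X$, a query $f$, and $\epsilon,\beta$.
> 1. Set $\lambda=\sqrt{\epsilon/(8\log(1/\beta))}$.
> 2. Among vectors $w$ supported on $C$, minimize $\frac12(f-w)^\top V(f-w)+\lambda\|w\|_1$.
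> 3. Return $f^\top Z-\sum_{i\in C}w_i(Z_i-c_i)+\mathrm{Lap}(\lambda d/\epsilon)$.

**Theorem 1.** *In the Gaussian model, let $f$ be normalized, $\epsilon>0$ and $\beta\in(0,1)$. Algorithm 1 is $(\epsilon,0)$-private and $(\alpha,\beta)$-accurate with*
$$\alpha=d\sqrt{\frac{\log(1/\beta)}{2\epsilon}}.$$

*Proof.* Write $u=f-w$ and $\|u\|_V=\sqrt{u^\top Vu}$. The optimality conditions for $w$ give $|u^\top Ve_i|\le\lambda$ for $i\in C$, and $w^\top Vu=\lambda\|w\|_1$.

Before noise is added, the output is $u^\top Z$ plus a constant. A translation by $tVe_i$ with $|t|\le d$ changes it by at most $\lambda d$. Lemma 1 gives privacy.

By Cauchy–Schwarz,
$$\lambda\|w\|_1=f^\top Vu-\|u\|_V^2\le\|u\|_V-\|u\|_V^2\le\tfrac14 .$$
On an admissible dataset the correction is therefore at most $\|w\|_1d/2\le d/(8\lambda)$ in absolute value. With probability $1-\beta$ the noise is at most $\lambda d\log(1/\beta)/\epsilon$ in absolute value. Each of these two bounds equals $\alpha/2$. ∎

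Two other choices of $w$ are useful for a query with correlation $\rho$. Taking $w=0$ and noise $\mathrm{Lap}(\rho d/\epsilon)$ gives error $\rho d\log(1/\beta)/\epsilon$. If $C=\{i\}$, taking $w=(f^\top Ve_i)e_i$ and no noise gives $(0,0)$-privacy with error $\rho d/2$.

**Example 1.** Let $\epsilon=0.1$, $\beta=0.05$ and $\rho=1/2$. With $\delta=10^{-5}$ and $n\to\infty$, Theorem 2 of [ZOC22] gives $\alpha\approx47d$. Algorithm 1 gives $\alpha\approx3.9d$ with $\delta=0$.

### 4.2 The Posterior Mechanism for many queries

**Theorem 2.** *In the Gaussian model, let $F(X)=WZ$ for a $q\times m$ matrix $W$, and fix any norm on $\mathbb R^q$. Let $\xi\sim\mathcal N(0,(d^2/\epsilon)V)$, and let $\alpha,\beta>0$ satisfy $\Pr[\|W\xi\|>\alpha]\le\beta$. Then some $(\epsilon,0)$-private mechanism is $(3\alpha,3\beta)$-accurate in that norm.*

*In particular, $q$ normalized queries can be answered with $(\epsilon,0)$-privacy, failure probability $\beta\in(0,1)$ and maximum error $3d\sqrt{2\log(6q/\beta)/\epsilon}$.*

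The noise $\xi$ is too small to give privacy by itself. We add it and then sample from a posterior supported on admissible values. This is private for every prior, and accurate on average over that prior. A minimax argument then removes the averaging.

*Proof.* **Reduction to the sensitive columns.** Put $\sigma^2=d^2/\epsilon$, $\Sigma=V_{CC}$ and $A=V_{[m],C}\Sigma^{-1}$. Translating $Z$ by $tVe_i$, for $i\in C$, translates $Z_C$ by $t\Sigma e_i$ and leaves $R=Z-AZ_C$ unchanged. We will compute a random $y\in\mathbb R^C$ from $Z_C$ and output $W(R+Ay)$. The error is $|y-Z_C|_*$, where $|\cdot|_*$ is the seminorm $\|WA\,\cdot\|$.

The vectors $WA\xi_C$ and $W(\xi-A\xi_C)$ are independent and sum to $W\xi$. Anderson's inequality gives
$$\Pr[|\xi_C|_*>\alpha]\le\beta.\tag{1}$$

Let $B=\prod_{i\in C}U^i$. By compactness there is a finite set $Y\subseteq B$ such that every $z\in B$ has a point $z'\in Y$ with
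$$|z-z'|_*\le\alpha,\qquad\max_{y,y'\in B}|(y-y')^\top\Sigma^{-1}(z-z')|\le\sigma^2\log1.2.\tag{2}$$

**A private sampler for each prior.** For a distribution $\pi$ on $Y$ and any $z\in\mathbb R^C$, define $\mathcal A_\pi(z)$ as follows. Draw $o=z+\xi_C$, and return $y\in Y$ with probability proportional to
$$\pi(y)\exp\!\Big(\frac{y^\top\Sigma^{-1}o-\frac12y^\top\Sigma^{-1}y}{\sigma^2}\Big).\tag{3}$$

Fix $\xi_C$ and replace $z$ by $z+t\Sigma e_i$, where $|t|\le d$. The weight of $y$ is multiplied by $\exp(ty_i/\sigma^2)$. Since $y_i\in U^i$, any two of these multipliers have ratio at most $\exp(d^2/\sigma^2)=e^\epsilon$. Each normalized probability thus changes by a factor of at most $e^\epsilon$. By Lemma 1, any fixed mixture of the samplers $\mathcal A_\pi$ yields an $(\epsilon,0)$-private mechanism.

**Accuracy on $Y$.** For $z\in Y$ let $\ell_\pi(z)=\Pr[|\mathcal A_\pi(z)-z|_*>2\alpha]$. If $z\sim\pi$, then (3) is the conditional law of $z$ given $o$. So $(y,o)$ has the same law as $(z,o)$, and both $o-y$ and $o-z$ are distributed as $\xi_C$. By (1) and the triangle inequality,
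$$\langle\pi,\ell_\pi\rangle\le2\beta\quad\text{for every }\pi.\tag{4}$$

We claim that the convex hull of the vectors $\ell_\pi$ meets the open set $(-\infty,2.5\beta)^Y$. Otherwise a hyperplane separates the two sets. Its normal is nonnegative, because the open set is unbounded below in every coordinate, so it can be scaled to a distribution $\pi^*$. Then $\langle\pi^*,\ell_\pi\rangle\ge2.5\beta$ for every $\pi$, which contradicts (4) at $\pi=\pi^*$.

Hence some finite mixture $\mathcal A$ satisfies $\Pr[|\mathcal A(z')-z'|_*>2\alpha]<2.5\beta$ for all $z'\in Y$.

**Accuracy on $B$.** Given $z\in B$, choose $z'$ as in (2). By (2) and (3), each output is at most $1.2$ times as likely under $\mathcal A(z)$ as under $\mathcal A(z')$. Therefore
$$\Pr[|\mathcal A(z)-z|_*>3\alpha]\le\Pr[|\mathcal A(z)-z'|_*>2\alpha]\le3\beta .$$

The last assertion follows from $\Pr[\|W\xi\|_\infty>\alpha]\le2qe^{-\alpha^2/(2\sigma^2)}$. ∎

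## 5 The Reweighting Mechanism for Arbitrary Distributions

We turn to the binary model, where the mechanism knows nothing about how the columns depend on each other. It scores a candidate answer by how much the dataset must be reweighted to produce that answer while staying nearly admissible.

Fix $0<d\le\sqrt\epsilon\le1$ and $\beta\in(0,1)$. (For $d>\sqrt\epsilon$, a constant output already has error below $d/\sqrt\epsilon$.) Set
$$\kappa=\frac d{\sqrt\epsilon},\qquad\eta=\frac{\epsilon}{56d^2},\qquad\tau=\log\frac4{\beta d},\qquad\Lambda=\frac{\tau}{\eta d}=\frac{56\tau d}{\epsilon}.$$
The candidate answers form the grid $\Gamma=\kappa\mathbb Z\cap[0,1]$, which has at most $2/d$ points. For $v\in\Gamma$ and a record $x$, let
$$h_v(x)=\big(x_1-c_1,\dots,x_k-c_k,\ \sqrt\epsilon\,(x_m-v)\big)\in[-1,1]^m .$$
For distributions $P,Q$ on records, define
$$J_v(Q,P)=\mathrm{KL}(Q\|P)+\Lambda\big(\|Qh_v\|_\infty-d\big)_+,\qquad S_v(P)=\min\Big\{\Lambda d,\ \inf_QJ_v(Q,P)\Big\}.$$
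The cap $\Lambda d$ is chosen so that
$$J_v(Q,P)<\Lambda d\quad\Longrightarrow\quad\|Qh_v\|_\infty\le2d.\tag{5}$$

For any vector $y$ we have $\Lambda(\|y\|_\infty-d)_+=\max_{\|w\|_1\le\Lambda}\{-w^\top y-d\|w\|_1\}$. Apply the minimax theorem on $\{Q:\mathrm{KL}(Q\|P)<\infty\}$, and then the Gibbs formula. This gives
$$\inf_QJ_v(Q,P)=\max_{\|w\|_1\le\Lambda}\big\{-\log Pe^{w^\top h_v}-d\|w\|_1\big\}.\tag{6}$$
Each score can thus be computed by a concave maximization in $k+1$ variables.

> **Algorithm 2: Reweighting Mechanism.** Input: $X$ and $\epsilon,\beta$.
> 1. Let $P_X$ be the empirical distribution of the records.
> 2. Compute $S_v(P_X)$ for each $v\in\Gamma$, using (6).
> 3. Return $v\in\Gamma$ with probability proportional to $\exp(-\eta S_v(P_X))$.

**Theorem 3.** *In the binary model, let $0<d\le\sqrt\epsilon\le1$ and $\beta\in(0,1)$, and suppose that*
$$n\ge\frac{2500\,\tau^2e^{4\Lambda}\log(2k+2)}{\epsilon^2d^2}.\tag{7}$$
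*Then Algorithm 2 is $(\epsilon,0)$-private under all i.i.d. distributions, and it is $(\alpha,\beta)$-accurate with*
$$\alpha=7d\sqrt{\frac{\log(24/\beta)}{\epsilon}}.$$

The proof uses two lemmas. The first says that changing a secret moves every population score by only $O(d^2)$. The second bounds an exponential moment of the sampling error, which allows us to keep $\delta=0$.

**Lemma 2.** *Fix $i\in C$. Let $D_0$ and $D_1$ be distributions on the records with $x_i=0$ and $x_i=1$ respectively, and put $P_a=aD_1+(1-a)D_0$. Then $|S_v(P_a)-S_v(P_b)|\le14d^2$ for all $a,b\in U^i$ and $v\in\Gamma$.*

*Proof.* By symmetry it is enough to show that $S_v(P_b)\le S_v(P_a)+14d^2$. This is immediate if $S_v(P_a)=\Lambda d$. Otherwise take any $Q$ with $J_v(Q,P_a)<\Lambda d$, and let $p=Q(x_i=1)$. By (5), $|p-c_i|\le2d$, so $|p-b|\le5d/2$.

The penalty in $J_v$ does not involve $P$, and the density of $P_a$ with respect to $P_b$ depends only on $x_i$. Using $\log t\le t-1$,
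$$
\begin{aligned}
J_v(Q,P_b)-J_v(Q,P_a)&=p\log\frac ab+(1-p)\log\frac{1-a}{1-b}\\
&\le\frac{(a-b)(p-b)}{b(1-b)}\le\frac{5d^2/2}{3/16}\le14d^2 .
\end{aligned}
$$
Take the infimum over such $Q$. ∎

**Lemma 3.** *Let the records of $X$ be independent, though not necessarily identically distributed, and let $P$ be the average of their laws. Put $G=\max_{v\in\Gamma}|S_v(P_X)-S_v(P)|$. If (7) holds, then $\mathbb Ee^{2\eta G}\le e^{\epsilon/4}$.*

*Proof.* The difference $h_v-h_0$ is a constant vector, so (6) gives
$$G\le\max_{\|w\|_1\le\Lambda}\big|\log P_Xe^{w^\top h_0}-\log Pe^{w^\top h_0}\big|.$$
Since $|w^\top h_0|\le\Lambda$, both expectations are at least $e^{-\Lambda}$. Hence $G\le e^\Lambda\Xi$, where
$$\Xi=\max_{\|w\|_1\le\Lambda}\big|(P_X-P)(e^{w^\top h_0}-1)\big|.$$

The map $t\mapsto e^t-1$ vanishes at $0$ and is $e^\Lambda$-Lipschitz on $[-\Lambda,\Lambda]$. Let $x^1,\dots,x^n$ be the records and let $\omega_1,\dots,\omega_n$ be independent uniform signs. Symmetrization costs a factor $2$, and the contraction inequality [LT91, Theorem 4.12] removes this map at the cost of a factor $2e^\Lambda$. Thus
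$$\mathbb E\Xi\le4\Lambda e^\Lambda\,\mathbb E\Big\|\frac1n\sum_j\omega_jh_0(x^j)\Big\|_\infty\le4\Lambda e^\Lambda\sqrt{\frac{2\log(2m)}n},$$
where the last step is the maximal inequality for sub-Gaussian variables.

One record changes $\Xi$ by at most $2\Lambda e^\Lambda/n$. Put $u=2\eta\Lambda e^{2\Lambda}/\sqrt n$. Since $\eta\Lambda=\tau/d$, condition (7) says that $u\le\epsilon/(25\sqrt{\log(2m)})$. The bounded differences inequality with $t=2\eta e^\Lambda$ gives
$$\log\mathbb Ee^{2\eta G}\le4u\sqrt{2\log(2m)}+\frac{u^2}2\le\frac{4\sqrt2}{25}\epsilon+\frac{\epsilon}{1250}\le\frac\epsilon4 .$$
∎

*Proof of Theorem 3.* **Privacy.** Let $p_v(P)$ be the probability of $v$ under the weights $e^{-\eta S_v(P)}$. If every score moves by at most $g$, then every $p_v$ changes by a factor of at most $e^{2\eta g}$.

Fix $\theta$, a sensitive column $i$, and values $a,b\in U^i$ of positive probability. Both values of $x_i$ then have positive probability. Let $D_0$ and $D_1$ be the corresponding conditional laws of a record.

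Condition on the whole of column $i$, with average $a$. The records are then independent, $na$ of them with law $D_1$ and the rest with law $D_0$. Their average law is $P_a$. By Lemma 3 and the inequality $\mathbb Ee^{-2\eta G}\ge1/\mathbb Ee^{2\eta G}$,
$$e^{-\epsilon/4}p_v(P_a)\le\Pr_\theta[\mathcal M(X)=v\mid Z_i=a]\le e^{\epsilon/4}p_v(P_a).$$
The same holds for $b$. Lemma 2 gives $p_v(P_a)\le e^{28\eta d^2}p_v(P_b)=e^{\epsilon/2}p_v(P_b)$. The three factors multiply to $e^\epsilon$.

**Accuracy.** Let $X$ be admissible. Some grid point $v$ lies within $\kappa$ of $F(X)$, and for this point $J_v(P_X,P_X)=0$. The total weight is therefore at least $1$.

Now let $|v-F(X)|=(2+s)\kappa$ with $s\ge0$. If $J_v(Q,P_X)<\Lambda d$, then (5) gives $|Qx_m-v|\le2\kappa$. Hence $|Qx_m-F(X)|\ge s\kappa$, and Pinsker's inequality gives $J_v(Q,P_X)\ge2s^2\kappa^2$. Since $\eta\Lambda d=\tau$ and $\eta\kappa^2=1/56$,
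$$\eta S_v(P_X)\ge\min\{\tau,\ s^2/28\}.$$
Summing over grid points on both sides of $F(X)$, we get, for $t\ge0$,
$$\Pr\big[|\mathcal M(X)-F(X)|>(2+t)\kappa\big]\le|\Gamma|e^{-\tau}+2\sum_{j\ge0}e^{-(t+j)^2/28}\le\frac\beta2+12e^{-t^2/28}.$$
Here we used $\sum_{j\ge0}e^{-j^2/28}\le1+\sqrt{7\pi}<6$. Take $t=\sqrt{28\log(24/\beta)}$. The right side is then $\beta$, and $2+t\le7\sqrt{\log(24/\beta)}$. ∎

Exact optimization is not essential. Computing every score to within $g$ adds at most $4\eta g$ to the privacy parameter and multiplies the failure probability by at most $e^{2\eta g}$.

## 6 Lower Bounds for Dataset Attribute Privacy

In this section $U^i=[-\frac d2,\frac d2]$ in the Gaussian model, and $U^i=[\frac12-\frac d2,\frac12+\frac d2]$ with $d\le\frac12$ in the binary model. For an instance with $k$ sensitive columns and $q$ queries, we assume
$$0<\epsilon\le\frac1{40},\qquad\delta\le\frac{\epsilon}{40q},\qquad n\ge\frac{32}{d^2}\log\frac{320kq}{\epsilon}.\tag{8}$$
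Gaussian queries are normalized. We write $r=\sqrt{2\log(40q)/n}$ for the sampling error, which vanishes as $n$ grows.

### 6.1 Chains of distributions

Definition 1 compares two secrets under one distribution. The next lemma turns it into a comparison between distributions.

Call $\theta$ and $\theta'$ *linked* if, for some $i\in C$, they give $X$ the same conditional law given $Z_i$, and under both the mean of attribute $i$ is within $d/4$ of $c_i$. Two operations preserve the conditional law:

- In the Gaussian model, replace $\mu$ by $\mu+tVe_i$. This multiplies the density of $X$ by a constant times $e^{ntZ_i}$.
- In the binary model, change $\Pr[x_i=1]$ while keeping the law of a record given $x_i$.

Call $\theta$ *central* if every sensitive mean is within $d/4$ of its midpoint. Write $F_\theta=\mathbb E_\theta F(X)$.

**Lemma 4.** *Assume (8), and let $\mathcal M$ be $(\epsilon,\delta)$-private and $(\alpha,0.1)$-accurate.*

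1. *If $\theta$ is central, then $\Pr_\theta[\|\mathcal M(X)-F_\theta\|_\infty\le\alpha+r]\ge0.8$.*
2. *If a chain of at most $T$ links joins $\theta$ to $\theta'$, then for every event $E$,*
$$\Pr_\theta[\mathcal M(X)\in E]\ge e^{-T\epsilon}\Pr_{\theta'}[\mathcal M(X)\in E]-\frac1{20q}.$$
3. *If $q=1$, and central distributions $\theta,\theta'$ are joined by at most $1/(2\epsilon)$ links, then $\alpha+r\ge|F_\theta-F_{\theta'}|/2$.*

*A chain may also contain, at no cost, steps that leave the law of $\mathcal M(X)$ unchanged. If $\mathcal M$ is accurate on all datasets, centrality is not needed.*

*Proof.* Suppose the mean of attribute $i$ is within $d/4$ of $c_i$. By the Gaussian tail bound or Hoeffding's inequality,
$$\Pr[Z_i\notin U^i]\le\zeta:=2e^{-nd^2/32}\le\frac{\epsilon}{160kq}.$$

For part 1, the dataset is inadmissible with probability at most $k\zeta\le0.05$. Also $\Pr[\|F(X)-F_\theta\|_\infty>r]\le2qe^{-nr^2/2}=0.05$. The mechanism adds failure probability at most $0.1$.

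For part 2, first let $\theta,\theta'$ be linked through column $i$. Let $p_*$ be the infimum of $\Pr[\mathcal M(X)\in E\mid Z_i=a]$ over the possible values $a\in U^i$. It is the same under both distributions. Then
$$\Pr_\theta[\mathcal M(X)\in E]\ge p_*-\zeta,\qquad\Pr_{\theta'}[\mathcal M(X)\in E]\le e^\epsilon p_*+\delta+\zeta .$$
So $\Pr_\theta[\mathcal M(X)\in E]\ge e^{-\epsilon}(\Pr_{\theta'}[\mathcal M(X)\in E]-\delta')$, where $\delta'=\delta+4\zeta\le\epsilon/(20q)$. Iterate along the chain and use $\sum_{t\ge1}e^{-t\epsilon}\le1/\epsilon$.

For part 3, consider the closed intervals of radius $\alpha+r$ around $F_\theta$ and $F_{\theta'}$. Under $\theta$, the output falls in them with probabilities at least $0.8$ and $0.8e^{-1/2}-0.05>0.4$. They must therefore intersect. ∎

### 6.2 The square-root rates are optimal

**Theorem 4.** *For each instance below, if (8) holds, every $(\epsilon,\delta)$-private and $(\alpha,0.1)$-accurate mechanism satisfies the stated bound.*

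*(a) For every $\rho\in(0,1]$ there is a Gaussian instance with $k=2$ and one query of correlation at most $\rho$ for which*
$$\alpha+r\ge\frac d{64}\min\Big\{\frac\rho\epsilon,\frac1{\sqrt\epsilon}\Big\}.$$

*(b) For every $q\ge1$ there is a Gaussian instance with $q$ queries and $k=\lfloor\log(2q)/(2\epsilon)\rfloor$ for which*
$$\alpha+r\ge\frac d{32}\sqrt{\frac{\log(2q)}\epsilon}.$$

*(c) If $d\le\sqrt\epsilon$, then in the binary model, with $k$ the largest odd integer not exceeding $1/(2\epsilon)$,*
$$\alpha+r\ge\frac d{12\sqrt\epsilon}.$$

In part (a), two nearly identical secrets pull the query in opposite directions. Raising one and then lowering the other almost restores both secrets, while the two effects on the query add up.

*Proof.* (a) Let $\gamma=\min\{\rho,\sqrt\epsilon\}$. For independent standard normals $N_1,N_2,N_3$, let $V$ be the covariance matrix of
$$\Big(\sqrt{1-\gamma^2}\,N_1+\gamma N_2,\quad\sqrt{1-\gamma^2}\,N_1-\gamma N_2,\quad(N_2+N_3)/\sqrt2\Big).$$
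Take $C=\{1,2\}$ and $F=Z_3$. Then $V$ is positive definite, and
$$Ve_1=(1,\ 1-2\gamma^2,\ \gamma/\sqrt2),\qquad Ve_2=(1-2\gamma^2,\ 1,\ -\gamma/\sqrt2).$$

Start at $\mu=0$. In one round, add $\frac d8Ve_1$ and then subtract $\frac d8Ve_2$. The net change is $\frac d8(2\gamma^2,-2\gamma^2,\sqrt2\gamma)$. Perform $L=\lfloor1/(4\epsilon)\rfloor\ge0.9/(4\epsilon)$ rounds.

Since $2L\gamma^2\le1/2$, both sensitive means stay within $3d/16$ of zero throughout. So all the distributions are central, and all $2L\le1/(2\epsilon)$ steps are links. Lemma 4 gives
$$\alpha+r\ge\frac{\sqrt2\,L\gamma d}{16}\ge\frac{\gamma d}{64\epsilon}.$$

(b) Take $V=I_k$, with every column sensitive. By (8), $k>16\log(2q)$ and $k\ge\log(2q)/(4\epsilon)$. Two independent uniform vectors in $\{\pm1\}^k$ have inner product exceeding $k/2$ in absolute value with probability at most $2e^{-k/8}$. A union bound therefore gives vectors $s_1,\dots,s_q\in\{\pm1\}^k$ with $|s_j^\top s_l|\le k/2$ for $j\ne l$. The queries are $s_j^\top Z/\sqrt k$.

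Consider the $2q$ central distributions with means $\pm\frac d4s_j$. Their vectors $F_\theta$ are at pairwise $\ell_\infty$ distance at least $d\sqrt k/8$. Each is joined to $\mu=0$ by $k$ links, and $e^{k\epsilon}\le\sqrt{2q}$.

If $\alpha+r<d\sqrt k/16$, the closed balls of radius $\alpha+r$ around these vectors are disjoint. By parts 1 and 2 of Lemma 4, their total probability under $\mu=0$ is at least
$$2q\Big(\frac{0.8}{\sqrt{2q}}-\frac1{20q}\Big)\ge0.8\sqrt2-0.1>1 .$$
This is impossible, so $\alpha+r\ge d\sqrt k/16$, which gives the claim.

(c) Let the sensitive bits be independent, and let the last column be their majority. Raise their means from $\frac12-\frac d4$ to $\frac12+\frac d4$, one at a time. This is a chain of $k$ links between central distributions.

Write $k=2j+1$, and let $\phi(p)$ be the mean of the majority when every bit has mean $p$. For $|p-\frac12|\le\frac d4$,
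$$\phi'(p)=k\binom{2j}{j}\big(p(1-p)\big)^j\ge\frac{k}{2\sqrt j}\Big(1-\frac{jd^2}4\Big)\ge\frac{\sqrt k}2 .$$
We used $\binom{2j}j\ge4^j/(2\sqrt j)$ and $jd^2\le1/4$. The values of $F_\theta$ at the two ends thus differ by at least $d\sqrt k/4$. Since $k\ge0.45/\epsilon$, Lemma 4 gives $\alpha+r\ge d\sqrt k/8\ge d/(12\sqrt\epsilon)$. ∎

### 6.3 When the linear rate cannot be improved

Call a mechanism *answer-only* if it depends on the dataset only through $F(X)$. Every mechanism that adds data-independent noise to $F(X)$ is of this kind.

**Theorem 5.** *Assume (8) with $q=1$, and let $\mathcal M$ be $(\epsilon,\delta)$-private and $(\alpha,0.1)$-accurate.*

*(a) In any Gaussian instance, let $F=Z_j$ with $j\notin C$ have correlation $\rho$. If $\mathcal M$ is answer-only, then $\alpha+r\ge\rho d/(17\epsilon)$.*

*(b) In the binary model with $k=1$, if $\mathcal M$ is answer-only, then $\alpha+r\ge\min\{1,d/\epsilon\}/17$.*

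*(c) There is a Gaussian instance with $k=\lfloor1/(2\epsilon)\rfloor$ in which $\alpha+r\ge d/(34\epsilon)$ whenever the accuracy guarantee of $\mathcal M$ holds on all datasets.*

*Proof.* Put $T=\lfloor1/(2\epsilon)\rfloor\ge0.475/\epsilon$. In each case we construct a chain and apply part 3 of Lemma 4.

(a) Choose $i\in C$ with $|V_{ij}|=\rho$, and let $\mu_t=\frac{td}4V_{ij}e_j$ for $0\le t\le T$. These means are central. The mean $\mu_t$ is linked to $\mu_t+\frac d4Ve_i$. The latter has the same $j$th coordinate as $\mu_{t+1}$, so both give $\mathcal M(X)$ the same law. Along the whole chain, $F_\theta$ moves by $T\rho d/4$.

(b) Under $\theta_{p,a}$, let $x_1$ be Bernoulli with mean $a$. Given $x_1$, let $x_2$ be Bernoulli with mean $p+x_1/2$. Put $a_\pm=\frac12\pm\frac d4$. Then $\theta_{p,a_-}$ is linked to $\theta_{p,a_+}$, and $F(X)$ has the same law under $\theta_{p,a_+}$ as under $\theta_{p+d/4,a_-}$.

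Starting at $p=0$, use $T'=\min\{T,\lfloor2/d\rfloor\}$ links, so that $p\le1/2$ throughout. All these distributions are central, and $F_\theta$ moves by $T'd/4$. The bound follows because $\lfloor2/d\rfloor\ge1.5/d$.

(c) Let $m=T+1$, $C=[T]$ and $F=Z_m$, and let every off-diagonal entry of $V$ equal $1/2$. Start with $\mu_i=-(i-1)d/8$ for $i\in C$ and $\mu_m=0$. For $i=1,\dots,T$ in turn, add $\frac d4Ve_i$. Coordinate $i$ equals $0$ just before step $i$ and $d/4$ just after it, so each step is a link. The mean of the query moves by $Td/8$. Centrality is not needed, because $\mathcal M$ is accurate on all datasets. ∎

The Gaussian mechanism of [ZOC22] is answer-only, and its accuracy guarantee covers all datasets. For large $n$, Theorem 5 shows that its worst-case error is optimal up to a factor $O(\sqrt{\log(1/\delta)})$ among mechanisms that keep either property. Giving up both replaces $1/\epsilon$ by $1/\sqrt\epsilon$, and by Theorem 4 no mechanism does better in the worst case.

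## References

[And55] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*, 1955.

[BLM13] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[CH22] B. Chen and M. Hale. The bounded Gaussian mechanism for differential privacy. arXiv:2211.17230.

[CO23] M. Chen and O. Ohrimenko. Protecting global properties of datasets with distribution privacy mechanisms. *AISTATS*, 2023.

[Din22] N. Ding. Kantorovich mechanism for Pufferfish privacy. *AISTATS*, 2022.

[DNZ+13] C. Dimitrakakis, B. Nelson, Z. Zhang, A. Mitrokotsa and B. Rubinstein. Bayesian differential privacy through posterior sampling. arXiv:1306.1066.

[DPS07] M. Dudík, S. Phillips and R. Schapire. Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *JMLR*, 2007.

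[Fan53] K. Fan. Minimax theorems. *PNAS*, 1953.

[Fit26] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418.

[Hai12] J. Hainmueller. Entropy balancing for causal effects. *Political Analysis*, 2012.

[HT10] M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

[KM14] D. Kifer and A. Machanavajjhala. Pufferfish: A framework for mathematical privacy definitions. *ACM TODS*, 2014.

[LT91] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[LWSF23] Z. Lin, S. Wang, V. Sekar and G. Fanti. Summary statistic privacy in data sharing. arXiv:2303.02014.

[MT07] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[NG23] T. Nuradha and Z. Goldfeld. Pufferfish privacy: An information-theoretic study. *IEEE Trans. Inf. Theory*, 2023.

[Nik23] A. Nikolov. Private query release via the Johnson–Lindenstrauss transform. *SODA*, 2023.

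[PBTB24] C. Pierquin, A. Bellet, M. Tommasi and M. Boussard. Rényi Pufferfish privacy: General additive noise mechanisms and privacy amplification by iteration. *ICML*, 2024.

[SWC17] S. Song, Y. Wang and K. Chaudhuri. Pufferfish privacy mechanisms for correlated data. *SIGMOD*, 2017.

[Tib96] R. Tibshirani. Regression shrinkage and selection via the lasso. *JRSS B*, 1996.

[WFS15] Y.-X. Wang, S. Fienberg and A. Smola. Privacy for free: Posterior sampling and stochastic gradient Monte Carlo. *ICML*, 2015.

[YDZ+26] W. Yang, N. Ding, Z. Zhang, et al. Noise reduction for Pufferfish privacy: A practical noise calibration method. arXiv:2601.06385.

[ZOC22] W. Zhang, O. Ohrimenko and R. Cummings. Attribute privacy: Framework and mechanisms. *FAccT*, 2022. arXiv:2009.04013.

[Zou26] Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721.
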